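\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{\bf Sharp Stability Conditions for On-policy Evaluation\\ of Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cram estimator of Jia, Imai and Li evaluates the final policy of a contextual bandit from the data used to learn it. It is known to be asymptotically normal if the $t$th policy update has expected $L_1$ size $o(t^{-1-\delta})$ and action probabilities are clipped at $ct^{-\eta}$, with $\eta\le\min\{1/2,\delta/(1+\delta)\}$. We find the exact threshold. Updates of size $o(t^{-1-\eta}/\log t)$ suffice when $\eta<1/2$, and updates of size $o(t^{-3/2})$ suffice without clipping. If these rates are exceeded by any diverging factor, no estimator based on the data and the policies is always root-$T$ consistent. Beyond the threshold, cramming a window of recent rounds attains the minimax rate, and gives valid confidence intervals whenever the updates tend to zero. The positive results follow from a more general criterion, which we verify for linear $\epsilon$-greedy, Upper Confidence Bound and Thompson Sampling algorithms with decaying exploration and no gap between arms.

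\bigskip\noindent{\bf Key Words:} adaptive experiments, algorithmic stability, cram method, minimax rate, policy evaluation
\end{abstract}

\section{Introduction}

A contextual bandit that has run for $T$ rounds leaves behind a final policy $\pi_T$. Its user would like a confidence interval for the value of that policy without running a second experiment. This is difficult because the policy depends on every available observation. \citet{jil}, henceforth JIL, address the problem with the cram method. They write the final policy as a sum of updates and evaluate each update on the rounds that follow it.

The main theorem of JIL states that the resulting estimator is asymptotically normal at the root-$T$ rate. It needs two conditions on the algorithm. The $L_1$ size $Q_t$ of the $t$th update must satisfy $\E Q_t=o(t^{-1-\delta})$, and all action probabilities must be at least $ct^{-\eta}$, where $\eta\le\min\{1/2,\delta/(1+\delta)\}$. These conditions force the policies to converge. Together they also exclude $\epsilon$-greedy with any polynomially decaying exploration rate (Section~\ref{sec:linear}).

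This paper determines how much stability and clipping are needed. Table~\ref{tab} gives the answer for the unmodified cram estimator. Every rate in the last column is sharp, including the logarithm, and no other estimator based on the same inputs can improve it.

\begin{table}[h]\centering
\begin{tabular}{lll}\toprule
Clipping level $ct^{-\eta}$ & JIL & This paper\\\midrule
$\eta=0$ & $o(t^{-1-\delta})$ for some $\delta>0$ & $o(t^{-1}/\log t)$\\
$0<\eta<1/2$ & $o(t^{-1/(1-\eta)})$ & $o(t^{-1-\eta}/\log t)$\\
$\eta=1/2$ & $o(t^{-2})$ & $o(t^{-3/2})$\\
$\eta>1/2$, or no clipping & not covered & $o(t^{-3/2})$\\\bottomrule
\end{tabular}
\caption{Rates of $\E Q_t$ that guarantee root-$T$ asymptotic normality.}\label{tab}
\end{table}

The table follows from our main result, Theorem~\ref{thm:clt}. That theorem replaces both conditions by the requirement that a single index tend to zero. The index measures the distance from earlier policies to the final one, so successive updates may cancel. It can be computed from the policies and the context distribution. We also remove the fourth moment condition of JIL.

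Theorem~\ref{thm:sharp} proves that the table is sharp. Theorem~\ref{thm:minimax} gives the minimax rate for less stable algorithms, and shows that cramming a window of recent rounds attains it. Theorem~\ref{thm:linear} verifies our condition for standard linear bandit algorithms without the separation between arms that JIL assume.

\subsection*{Related literature}

Most work on inference from bandit data targets a fixed quantity. Examples are the value of a given policy \citep{hadad,bibaut,zhan}, the solution of a moment equation \citep{guo}, and an optimal value or its contrast with a baseline \citep{shen,whitehouse}. For the value of the final policy, the theorem of JIL is the strongest result we know. \citet{whitehouse} single out fast propensity decay and nonconvergent policies as the cases that it leaves open. We treat both.

The closest other work is \citet{pardeshi}, who estimate the current risk of an online learner under full feedback. Given a deterministic bound $\varsigma_t$ on the $L_2$ size of each update, they obtain mean squared error $O(\max\{1/T,\varsigma_T\})$ and a central limit theorem. For a policy that jumps between arms, $\varsigma_t^2$ is of order $Q_t$. A bound of that form therefore needs $Q_t=O(t^{-2})$ to give the root-$T$ rate, even under constant clipping.

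Several of our ideas have precedents. The estimator, the representation \eqref{eq:h} below, and the device of conditioning on an early part of the run are due to JIL. Windows and cube-root rates are familiar from learning under drift \citep{barve}. Our lower bound uses an algorithm that has information about the environment, as do the lower bounds for adaptive data analysis of \citet{hardt}. Related impossibility results for generalization bounds appear in \citet{gastpar}. Combining many horizons into one hard instance is a standard technique \citep{antos}. The main new ingredients are a Hardy-type inequality for the cram weights (Lemma~\ref{lem:hardy}) and the construction that matches it (Lemma~\ref{lem:lower}).

\section{Problem formulation}

There are $K\ge2$ arms. Round $t$ has a context $X_t$, with law $F$ and support $\mathcal X$, and potential rewards $R_t(1),\dots,R_t(K)$. The algorithm chooses an arm $A_t$ and observes $R_t=R_t(A_t)$. Let $\mathcal H_t$ be the history after $t$ rounds, and let $\pi_t(x,a)$ be the $\mathcal H_t$-measurable policy.

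\begin{assumption}[Stationarity]\label{as:iid}
The vectors $W_t=(X_t,R_t(1),\dots,R_t(K))$ are i.i.d., and $W_t$ is independent of $\mathcal H_{t-1}$. Given $\mathcal H_{t-1}$ and $W_t$, the arm $A_t$ has law $\pi_{t-1}(X_t,\cdot)$.
\end{assumption}

\begin{assumption}[Second moments]\label{as:mom}
For every arm, $\E[R(a)^2\mid X]\le B^2$ and $\Var(R(a)\mid X)\ge\sigma_L^2>0$.
\end{assumption}

Both assumptions are made by JIL. Let $\nu$ be the product of $F$ and counting measure on the arms, and let $\|f\|_p$ be the $L_p(\nu)$ norm. With $\mu_a(x)=\E[R(a)\mid X=x]$, define
\[
V(f)=\int f(x,a)\mu_a(x)\,d\nu,\qquad\text{so that}\qquad |V(f)|\le B\|f\|_1 .
\]
The target is $V(\pi_T)$. We write $\sigma^2(\pi)\ge\sigma_L^2$ for the variance of one reward collected under a policy $\pi$.

\section{The cram method with a window}

Let $\Gamma_j(f)=R_jf(X_j,A_j)/\pi_{j-1}(X_j,A_j)$. The denominator is almost surely positive, even if some arms have probability zero.

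\begin{definition}[Crammed estimator]
For a deterministic window length $1\le n\le T-1$, let
\[
\widehat V_{T,n}=\frac1n\sum_{j=T-n+1}^T\Gamma_j(\pi_{T-n})
+\sum_{t=T-n+1}^{T-1}\frac1{T-t}\sum_{j=t+1}^T\Gamma_j(\pi_t-\pi_{t-1}).
\]
Let $\bar R=n^{-1}\sum_{j=T-n+1}^TR_j$ and $\hat\sigma_{T,n}^2=n^{-1}\sum_{j=T-n+1}^T(R_j-\bar R)^2$.
\end{definition}

The choice $n=T-1$ gives exactly the estimator of JIL. Round $j=T-m+1$ contributes $\Gamma_j$ applied to
\[
\frac{\pi_{T-n}}{n}+\sum_{k=m}^{n-1}\frac{\pi_{T-k}-\pi_{T-k-1}}{k}.
\]
These $n$ functions add up to $\pi_{T-1}$. Summation by parts gives
\begin{equation}\label{eq:h}
\widehat V_{T,n}=\bar R+\sum_{j=T-n+1}^T\Gamma_j(h_j),\qquad
h_{T-m+1}=\sum_{k=m+1}^n\frac{\pi_{T-m}-\pi_{T-k}}{k(k-1)}.
\end{equation}
Here $h_j$ is $\mathcal H_{j-1}$-measurable and $\sum_j(\pi_{j-1}/n+h_j)=\pi_{T-1}$.

\section{Statistical inference under minimal stability}

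We first define the index and show that it controls the error of cramming. We then prove the lower bounds and turn to linear bandits.

\subsection{A single condition on the algorithm}

Fix a deterministic nonincreasing sequence $\epsilon_t\ge0$ such that $\pi_t(x,a)\ge\epsilon_t$ for all $t\ge1$, $x$ and $a$. This is no restriction, since $\epsilon_t=0$ is allowed. Put $\psi_\epsilon(y)=\min\{|y|,y^2/\epsilon\}$ and $\psi_0(y)=|y|$.

\begin{definition}[Instability index]
\[
\Lambda_{T,n}=\sum_{m=1}^n\int\psi_{\epsilon_T}\!\left(\frac{\sqrt n}{m}\,(\pi_{T-m}-\pi_T)\right)d\nu .
\]
\end{definition}

The two branches of $\psi_\epsilon$ correspond to two ways of bounding an inverse probability weighted term. Its variance is quadratic in the weight but is inflated by $1/\epsilon$. Its mean absolute value is linear in the weight and does not depend on $\epsilon$. The index uses the better bound at each lag, context and arm. By comparison, JIL work with the one-step distance
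\[
Q_t=\max_a\int|\pi_t(x,a)-\pi_{t-1}(x,a)|\,dF(x).
\]

\subsection{Consistency and asymptotic normality}

\begin{theorem}[Error bound]\label{thm:risk}
Under Assumptions~\ref{as:iid} and~\ref{as:mom}, for every algorithm and all $1\le n<T$,
\[
\E\bigl|\widehat V_{T,n}-V(\pi_T)\bigr|\le\frac B{\sqrt n}\Bigl(1+13\sqrt{\E\Lambda_{T,n}}+73\,\E\Lambda_{T,n}\Bigr).
\]
\end{theorem}
See Appendix~\ref{app:risk} for the proof.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let Assumptions~\ref{as:iid} and~\ref{as:mom} hold, and let $n=n_T\to\infty$.
\begin{enumerate}
\item[(i)] If $\Lambda_{T,n}\xrightarrow{P}0$, then $\hat\sigma_{T,n}^2-\sigma^2(\pi_T)\xrightarrow{P}0$ and
\begin{equation}\label{eq:clt}
\sqrt n\;\frac{\widehat V_{T,n}-V(\pi_T)}{\hat\sigma_{T,n}}\xrightarrow{d}\mathcal N(0,1).
\end{equation}
\item[(ii)] Let $\mathrm{CI}_T$ be the interval $\widehat V_{T,n}\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma_{T,n}/\sqrt n$. For every algorithm and every deterministic positive sequence $z_T\to0$,
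\[
\limsup_{T\to\infty}\P\bigl(V(\pi_T)\notin\mathrm{CI}_T,\ \Lambda_{T,n}\le z_T\bigr)\le\alpha .
\]
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:clt} for the proof. Part (ii) assumes no stability. When $F$ is known, one can compute the index on the realized run and report the interval only if the index is small. The chance of reporting a wrong interval is then asymptotically at most $\alpha$.

From here on, $\epsilon_t=ct^{-\eta}$ with $c,\eta\ge0$. The case $c=0$ means no clipping, and we then read $1/\epsilon_t$ as $\infty$. Define the threshold
\[
q_t^*=\begin{cases}t^{-1-\eta}/\log(et)&\text{if }c>0\text{ and }\eta<1/2,\\ t^{-3/2}&\text{otherwise.}\end{cases}
\]

\begin{corollary}[One-step stability]\label{cor:step}
Let Assumptions~\ref{as:iid} and~\ref{as:mom} hold, and take $n=T-1$. If $\E Q_t=o(q_t^*)$, then \eqref{eq:clt} holds. If $\E Q_t=O(q_t^*)$, then $\E|\widehat V_{T,n}-V(\pi_T)|=O(T^{-1/2})$.
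\end{corollary}
See Appendix~\ref{app:step} for the proof. The hypotheses of JIL imply $\eta<\delta$, and hence $\E Q_t=o(q^*_t)$.\footnote{JIL phrase their stability condition for any $\delta>0$. We compare with the weaker reading, for some $\delta>0$, which is what their proofs use.} The appendix also shows that, under those hypotheses, their normalization is equivalent to $\hat\sigma_{T,n}$. Thus Corollary~\ref{cor:step} contains their theorem. It also admits policies that never converge. For example, under constant clipping, updates of size $1/(t\log t\log\log t)$ qualify although they are not summable.

\subsection{Optimality}

An \emph{instance} consists of an environment and an algorithm. An \emph{estimator} $\widetilde V_T$ is any measurable function of the data $(X_t,A_t,R_t)_{t\le T}$ and the entire policies $(\pi_t)_{t\le T}$. These are the inputs of the cram method. The estimator is not told the rule by which the policies were produced.

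Let $c\le1/4$, and let $q=(q_t)$ be a sequence in $[0,1]$. Define $\mathcal M(q)$ as the class of two-armed instances with contexts uniform on $(0,1]$, rewards in $\{-1,1\}$ and $|\mu_a|\le1/2$, in which $\pi_t\ge\epsilon_t$ and $Q_t\le q_t$ hold surely for all $t\ge1$. All these instances satisfy Assumptions~\ref{as:iid} and~\ref{as:mom}.

\begin{theorem}[The threshold is sharp]\label{thm:sharp}
Suppose $q_t/q_t^*\to\infty$. For every sequence of estimators there is one instance in $\mathcal M(q)$, not depending on $T$, such that
\[
\limsup_{T\to\infty}\P\bigl(\sqrt T\,|\widetilde V_T-V(\pi_T)|>M\bigr)\ge\frac13\qquad\text{for every }M.
\]
\end{theorem}
See Appendix~\ref{app:sharp} for the proof. In the parametrization $\E Q_t=o(t^{-1-\delta})$ with $c>0$, root-$T$ inference can therefore be guaranteed \emph{if and only if $\eta<\delta$ or $\delta\ge1/2$}. For necessity, take $q_t=t^{-1-\delta}/\sqrt{\log(et)}$.

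For less stable algorithms we shorten the window. For $T\ge2$, let
\[
\lambda_T(n)=\sum_{m=1}^nq_{T-m+1}\min\Bigl\{\sqrt n,\frac n{\epsilon_Tm}\Bigr\},\qquad
n_T^*=\max\{n\le T/2:\lambda_T(n)\le1\}.
\]
The maximum exists because $\lambda_T(1)=q_T\le1$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $q$ be nonincreasing.
\begin{enumerate}
\item[(i)] If Assumptions~\ref{as:iid} and~\ref{as:mom} hold and $\E Q_t\le q_t$ for all $t$, then
\[
\E|\widehat V_{T,n_T^*}-V(\pi_T)|\le87KB/\sqrt{n_T^*}.
\]
Moreover, \eqref{eq:clt} holds whenever $n\to\infty$ and $n=o(n_T^*)$. Such windows exist if $q_t\to0$.
\item[(ii)] For every $T\ge2$ and every estimator,
\[
\sup_{\mathcal M(q)}\P\Bigl(|\widetilde V_T-V(\pi_T)|\ge2^{-\eta-9}/\sqrt{n_T^*}\Bigr)\ge\frac13 .
\]
\item[(iii)] For $q_t=t^{-\gamma}$ with $\gamma>0$, the minimax rate is
\[
(n_T^*)^{-1/2}\asymp T^{-1/2}+\min\bigl\{T^{-\gamma/3},\ T^{-(\gamma-\eta)/2}\sqrt{\log T}\bigr\}.
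\]
The second entry of the minimum is omitted if $c=0$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:minimax} for the proof.

\subsection{Linear bandit algorithms without separation}\label{sec:linear}

The lower bounds concern the worst algorithm with a given update size. Standard algorithms do better, because their updates partly cancel. The index captures this cancellation.

\begin{assumption}[Linear model]\label{as:lin}
$R_t(a)=X_t^\top\theta_a+\varepsilon_t(a)$, where each $\varepsilon_t(a)\sim\mathcal N(0,\sigma_0^2)$ is independent of $X_t$ and $\sigma_0>0$. The contexts satisfy $\|X_t\|\le L$, and $\E[XX^\top]$ is positive definite.
\end{assumption}

For $\lambda_0>0$, the ridge estimates are
\[
\Sigma_{t,a}=\lambda_0I+\sum_{j\le t}\I(A_j=a)X_jX_j^\top,\qquad
\hat\theta_{t,a}=\Sigma_{t,a}^{-1}\sum_{j\le t}\I(A_j=a)X_jR_j .
\]
Write $\|x\|_M^2=x^\top Mx$. Let $p_t(x,a)$ be the probability, over $\xi\sim\mathcal N(0,I_K)$, that $a$ is the first maximizer of the score
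\[
U_{t,a}(x,\xi)=x^\top\hat\theta_{t,a}+(\beta_t+\omega\xi_a)\|x\|_{\Sigma_{t,a}^{-1}} .
\]
Here $\omega\ge0$, and $\beta_t\ge0$ is deterministic with $\beta_t=O(\sqrt{\log t})$ and $\beta_t-\beta_{t-1}=O(1/t)$. The policy is
\[
\pi_t=\epsilon_t+(1-K\epsilon_t)p_t,\qquad 0<c<1/K .
\]
This family contains $\epsilon$-greedy ($\beta_t=\omega=0$), Upper Confidence Bound or UCB ($\omega=0$), and Thompson Sampling mixed with uniform exploration ($\beta_t=0$, $\omega>0$).

For the first two algorithms, $Q_t\ge\epsilon_{t-1}-\epsilon_t$ for large $t$. If $\eta>0$, the stability condition of JIL then forces $\delta<\eta$, while their clipping condition forces $\eta<\delta$. Their normality theorem thus applies to these algorithms only when $\eta=0$.

In addition, JIL verify stability under \emph{separation}: the best arm beats all others by a fixed margin throughout $\mathcal X$. If $\mathcal X$ is connected, this means that the same arm is best in every context. The following alternative lets the best arm vary.

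\begin{assumption}[Continuous contexts]\label{as:cont}
$X=(1,Z)$, where $Z$ has a bounded Lebesgue density, and $\theta_1,\dots,\theta_K$ are distinct.
\end{assumption}

Let $g_a=\max_{x\in\mathcal X}\{x^\top\theta_a-\max_{b\ne a}x^\top\theta_b\}$. With the other parameters fixed, $g_a$ vanishes for only one value of the intercept of $\theta_a$. Hence all $g_a$ are nonzero for Lebesgue-almost every parameter.

\begin{theorem}[Linear bandit algorithms]\label{thm:linear}
Let Assumptions~\ref{as:iid} and~\ref{as:lin} hold. For every algorithm in the family above, \eqref{eq:clt} holds with $n=T-1$ in each of the following cases:
\begin{enumerate}
\item[(a)] separation holds and $\eta<1$;
\item[(b)] Assumption~\ref{as:cont} holds, all $g_a\ne0$, and $\eta<1/2$;
\item[(c)] Assumption~\ref{as:cont} holds and $\eta<1/6$.
\end{enumerate}
For Thompson Sampling with $\eta<1/2$, \eqref{eq:clt} holds without separation or Assumption~\ref{as:cont}, even if some arms are identical, provided $n\to\infty$ and $n=o(T^{1-2\eta}/\log^2T)$.
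\end{theorem}
See Appendix~\ref{app:linear} for the proof.

\section{Concluding remarks}

The cram estimator is asymptotically normal up to the stability threshold past which root-$T$ evaluation becomes impossible. With a window, it is rate optimal beyond that threshold. Since our criterion accounts for cancellation between updates, it also covers standard linear bandits with continuous contexts and decaying exploration.

Some questions remain. Our optimality results are worst-case statements, and we do not claim that $\Lambda_{T,n}\to0$ is necessary for each individual algorithm. An evaluator who can inspect or rerun the algorithm is outside the scope of the lower bounds and may do better. The optimal window depends on $q$, so a data-driven choice would be useful. Finally, we have not studied finite-sample coverage numerically.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
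\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\LARGE\bf Supplementary Appendix\end{center}

We abbreviate $\Lambda=\Lambda_{T,n}$, $\epsilon=\epsilon_T$ and $u_m=\pi_{T-m}-\pi_T$. In Appendices~\ref{app:risk}--\ref{app:step}, sums over $j$ run over $T-n<j\le T$ unless stated otherwise. All lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Put $f_j=\sqrt n\,h_j$. By \eqref{eq:h},
\begin{equation}\label{eq:dec}
\sqrt n\,\{\widehat V_{T,n}-V(\pi_T)\}=M_T+N_T+\sqrt n\,V(u_1),
\end{equation}
where
\[
M_T=\frac1{\sqrt n}\sum_j\{R_j-V(\pi_{j-1})\},\qquad N_T=\sum_j\{\Gamma_j(f_j)-V(f_j)\}.
\]
The first term is a sum of martingale differences, so $\E M_T^2\le B^2$.

\paragraph{The term $N_T$.} Let $v_m=\sqrt n\,u_m/m$. Then
\begin{equation}\label{eq:H}
f_{T-m+1}=(Hv)_m,\qquad (Hv)_m:=\Bigl(1-\frac mn\Bigr)v_m-\sum_{k=m+1}^n\frac{v_k}{k-1}.
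\end{equation}
The variable $b_j=\int\psi_\epsilon(f_j)\,d\nu$ is $\mathcal H_{j-1}$-measurable. Applying Lemma~\ref{lem:hardy} at each $(x,a)$ gives $\sum_jb_j\le36\Lambda$.

Split $f_j=f_j'+f_j''$ with $f_j'=f_j\I(|f_j|>\epsilon)$. Whatever the propensities are,
\[
\E\bigl[|\Gamma_j(f_j')-V(f_j')|\bigm|\mathcal H_{j-1}\bigr]\le2B\|f_j'\|_1\le2Bb_j .
\]
If $\epsilon=0$, then $f_j''=0$. Otherwise $\pi_{j-1}\ge\epsilon>0$, so $\Gamma_j(f_j'')-V(f_j'')$ is a martingale difference. Its conditional variance is at most $B^2\|f_j''\|_2^2/\epsilon\le B^2b_j$. Lemma~\ref{lem:stop}, applied to $N_T/(2B)$, now yields for every $z>0$
\begin{equation}\label{eq:N}
\E|N_T|\le B\bigl(72\,\E\Lambda+12\sqrt{\E\Lambda}\bigr),\qquad
\E\bigl[|N_T|\,\I(\Lambda\le z)\bigr]\le B\bigl(72z+12\sqrt z\bigr).
\end{equation}

\paragraph{The last term.} Let $\Lambda^{(m)}=\int\psi_\epsilon(v_m)\,d\nu$, so that $\Lambda=\sum_m\Lambda^{(m)}$. Split $v_m$ at level $\epsilon$ and use the Cauchy--Schwarz inequality together with $K\epsilon\le1$. This gives $\|v_m\|_1\le\Lambda^{(m)}+\sqrt{\Lambda^{(m)}}$. Since $\sqrt n\,u_1=v_1$ and $\|u_m\|_1\le\sqrt n\|v_m\|_1$, we obtain
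\begin{equation}\label{eq:L1}
\sqrt n\,\|u_1\|_1\le\Lambda+\sqrt\Lambda,\qquad \frac1n\sum_{m=1}^n\|u_m\|_1\le\Lambda+\sqrt\Lambda .
\end{equation}
The theorem follows from \eqref{eq:dec}, \eqref{eq:N}, \eqref{eq:L1} and Jensen's inequality. \qed

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

Fix a positive sequence $z_T\to0$. Let $\mathcal E=\{\Lambda\le z_T\}$ and $y_T=z_T+\sqrt{z_T}$. We write $o_{\mathcal E}(1)$ for a variable whose product with $\I(\mathcal E)$ tends to zero in probability. By \eqref{eq:N} and \eqref{eq:L1}, the right side of \eqref{eq:dec} is $M_T+o_{\mathcal E}(1)$.

\paragraph{An early approximation of the final policy.} Let $k=\lceil n\sqrt{y_T}\rceil=o(n)$ and $j_0=T-n+k$. The policy
\[
\bar\pi=\frac1k\sum_{j=T-n+1}^{j_0}\pi_{j-1}
\]
is $\mathcal H_{j_0}$-measurable. On $\mathcal E$, \eqref{eq:L1} gives
\begin{equation}\label{eq:bar}
\|\bar\pi-\pi_T\|_1\le\frac nk\,y_T\le\sqrt{y_T},\qquad \frac1n\sum_j\|\pi_{j-1}-\bar\pi\|_1\le y_T+\sqrt{y_T}.
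\end{equation}

\paragraph{Coupling.} For $j>j_0$, use fresh randomness to draw $A_j'$ so that $(A_j,A_j')$ is a maximal coupling of $\pi_{j-1}(X_j,\cdot)$ and $\bar\pi(X_j,\cdot)$. Put $R_j'=R_j(A_j')$ and add these variables to the filtration. Given $\mathcal H_{j_0}$, the $R_j'$ are i.i.d.\ with mean $V(\bar\pi)$ and variance $\sigma^2(\bar\pi)\ge\sigma_L^2$. They are dominated by $\max_a|R_j(a)|$, whose law is fixed and square integrable. Lindeberg's condition therefore holds uniformly in $\bar\pi$, and
\[
Z_T:=\frac1{\sqrt n\,\sigma(\bar\pi)}\sum_{j>j_0}\{R_j'-V(\bar\pi)\}\xrightarrow{d}\mathcal N(0,1).
\]
The sum of the first $k$ terms of $M_T$ has second moment at most $B^2k/n\to0$. The rest of $M_T-\sigma(\bar\pi)Z_T$ is a sum of martingale differences. Their conditional variances are at most
\[
\frac{4B^2}{n}\,\P(A_j\ne A_j'\mid\text{past})=\frac{2B^2}n\|\pi_{j-1}-\bar\pi\|_1 .
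\]
Lemma~\ref{lem:stop} and \eqref{eq:bar} give $M_T=\sigma(\bar\pi)Z_T+o_{\mathcal E}(1)$.

\paragraph{The variance estimator.} For $p=1,2$, the variables $R_j^p$ are uniformly integrable, by the same domination. Truncation and orthogonality of martingale differences then give
\[
\frac1n\sum_j\bigl(R_j^p-\E[R_j^p\mid\mathcal H_{j-1}]\bigr)\xrightarrow{P}0 .
\]
The $p$th reward moments under two policies $\pi$ and $\pi'$ differ by at most $B^p\|\pi-\pi'\|_1$. By \eqref{eq:bar}, both $\hat\sigma_{T,n}^2$ and $\sigma^2(\pi_T)$ equal $\sigma^2(\bar\pi)+o_{\mathcal E}(1)$.

The statistic in \eqref{eq:clt} is therefore $Z_T+o_{\mathcal E}(1)$, which proves (ii). For (i), let $z_T\to0$ slowly enough that $\P(\mathcal E)\to1$. \qed

\section{Proof of Corollary~\ref{cor:step}}\label{app:step}

Since $u_m^2\le|u_m|$ and $\|u_m\|_1\le K\sum_{t=T-m+1}^TQ_t$,
\begin{equation}\label{eq:ELam}
\E\Lambda\le K\sum_{m=1}^n\min\Bigl\{\frac{\sqrt n}m,\frac n{\epsilon m^2}\Bigr\}\sum_{t=T-m+1}^T\E Q_t .
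\end{equation}
Splitting the next sum at $m=\sqrt n/\epsilon$ shows that, with absolute constants,
\begin{equation}\label{eq:G}
G_T(n):=\sum_{m=1}^n\min\Bigl\{\sqrt n,\frac n{\epsilon m}\Bigr\}\asymp
\begin{cases}n^{3/2}&\text{if }\epsilon\sqrt n\le1,\\ (n/\epsilon)\log(e\epsilon\sqrt n)&\text{otherwise.}\end{cases}
\end{equation}
In particular, $G_T(n)\asymp1/q_T^*$ whenever $n\asymp T$.

Take $n=T-1$ and suppose $\E Q_t=o(q_t^*)$. The terms $m\le T/2$ of \eqref{eq:ELam} contribute $o(q_T^*)G_T(n)=o(1)$. The others contribute at most a constant times
\[
\min\Bigl\{\frac1{\sqrt T},\frac1{T\epsilon}\Bigr\}\sum_{t\le T}t\,\E Q_t .
\]
The last sum is $o(T^{1-\eta})$ if $c>0$ and $\eta<1/2$, and is $o(\sqrt T)$ otherwise. Hence $\E\Lambda\to0$, and Theorem~\ref{thm:clt} applies. If $\E Q_t=O(q_t^*)$, the same calculation gives $\E\Lambda=O(1)$, and Theorem~\ref{thm:risk} applies. \qed

\paragraph{The normalization of JIL.} They divide by $v_T$, where $v_T^2=\sum_j\Var\{R_j/\sqrt n+\Gamma_j(f_j)\mid\mathcal H_{j-1}\}$. By Minkowski's inequality and the $\ell_2$ bound in Lemma~\ref{lem:hardy},
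\[
\Bigl|v_T-\Bigl(\frac1n\sum_j\sigma^2(\pi_{j-1})\Bigr)^{1/2}\Bigr|^2\le\frac{B^2}\epsilon\sum_j\|f_j\|_2^2\le\frac{9B^2n}\epsilon\sum_{m=1}^n\frac{\|u_m\|_1}{m^2}.
\]
Under their hypotheses, splitting at $m=T/2$ shows that the right side has expectation $O(T^{\eta-\min(\delta,1)}\log T)=o(1)$. With \eqref{eq:L1}, this gives $v_T-\hat\sigma_{T,n}\xrightarrow{P}0$. By \eqref{eq:L1}, we may also center at $V(\pi_{T-1})$, as they do.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use an algorithm that nearly abandons arm~1 on some contexts, but never changes its policy at a context that it has already seen. Rewards observed before a switch then say little about the switched contexts, and rewards observed there afterwards are scarce.

A \emph{configuration} partitions $(0,1]$ into countably many intervals, called cells. Cell $i$ has a sign $s_i\in\{-1,1\}$, a time $\ell_i\in\{1,2,\dots,\infty\}$ and a level $\bar\epsilon_i\in[0,1/4]$. We require $\bar\epsilon_i\ge\epsilon_{\ell_i}$ when $\ell_i<\infty$. A configuration defines a two-armed instance with uniform contexts and rewards in $\{-1,1\}$. For $x$ in cell $i$, let $\mu_1(x)=s_i/2$, $\mu_2(x)=0$ and
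\[
\pi_t(x,1)=\begin{cases}\bar\epsilon_i&\text{if }\ell_i\le t\text{ and none of }X_1,\dots,X_{\ell_i}\text{ lies in cell }i,\\1/2&\text{otherwise.}\end{cases}
\]
Then $\pi_t\ge\epsilon_t$, and $Q_t$ is at most half the total length of the cells with $\ell_i=t$.

Call a configuration on an interval $J$ \emph{admissible} if, for each $t$, its cells with $\ell_i=t$ have total length at most $2q_t|J|$. Admissible configurations on the members of a partition of $(0,1]$ combine to an instance in $\mathcal M(q)$.

\begin{lemma}\label{lem:lower}
Let $n\le T/2$ satisfy $\lambda_T(n)\ge1$, and let $J\subseteq(0,1]$ be an interval. There is a finitely supported prior $\Pi$ on admissible configurations on $J$ such that, for every configuration outside $J$ and every estimator,
\[
\int\P\bigl(|\widetilde V_T-V(\pi_T)|\ge2^{-\eta-8}|J|/\sqrt n\bigr)\,d\Pi\ge\frac13 .
\]
\end{lemma}

Fix $k\ge1$ and take $n=\lfloor16^{-k}T\rfloor$. By \eqref{eq:G},
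\[
\lambda_T(n)\ge q_T^*\,G_T(n)\inf_{t>T/2}\frac{q_t}{q_t^*}\to\infty .
\]
We can therefore choose $T_1<T_2<\cdots$ such that Lemma~\ref{lem:lower} applies at horizon $T_k$, with this $n$ and $J_k=(2^{-k},2^{1-k}]$. Let $\Pi$ be the product of the resulting priors, and let
\[
P_k=\P\bigl(\sqrt{T_k}\,|\widetilde V_{T_k}-V(\pi_{T_k})|\ge2^{k-\eta-8}\bigr),
\]
viewed as a function of the configuration. Conditioning on the configuration outside $J_k$ gives $\int P_k\,d\Pi\ge1/3$. Since $P_k\le1$, Fatou's lemma gives $\int\limsup_kP_k\,d\Pi\ge1/3$. Hence some configuration has $\limsup_kP_k\ge1/3$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

(i) Because $q$ is nonincreasing, \eqref{eq:ELam} gives $\E\Lambda_{T,n}\le K\lambda_T(n)$. The error bound follows from Theorem~\ref{thm:risk}. The ratio $\lambda_T(n)/\sqrt n$ is nondecreasing in $n$, so $\lambda_T(n)\le\sqrt{n/n_T^*}$ for $n\le n_T^*$. Theorem~\ref{thm:clt} thus applies when $n=o(n_T^*)$. Finally, $\lambda_T(n)\le q_{\lceil T/2\rceil}n^{3/2}$ for $n\le T/2$, so $n_T^*\to\infty$ if $q_t\to0$.

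(ii) If $n_T^*<\lfloor T/2\rfloor$, apply Lemma~\ref{lem:lower} with $J=(0,1]$ and $n=n_T^*+1\le2n_T^*$. Otherwise $T\le3n_T^*$. In that case, take the constant uniform policy and the two environments $\mu_1=\mu_2=\pm y$, where $y=1/(6\sqrt T)$. By \eqref{eq:KL} below, the divergence between the two laws of the data is at most $1/9$. By Pinsker's inequality, every test between them has average error probability at least $3/8$. An estimation error smaller than $y$ would identify the sign, and $y\ge2^{-9}/\sqrt{n_T^*}$.

(iii) For $n\le T/2$ we have $\lambda_T(n)\asymp T^{-\gamma}G_T(n)$. Since $G_T(n)/\sqrt n$ is nondecreasing, constant factors here change $n_T^*$ only by constant factors. By \eqref{eq:G}, $n_T^*\asymp\min\{T,T^{2\gamma/3}\}$ if $c=0$ or $\gamma\le3\eta$. Otherwise $n_T^*\asymp\min\{T,T^{\gamma-\eta}/\log T\}$. \qed

\section{Lemmas and their proofs}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:lower}}

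\paragraph{The prior.} Let $\kappa=2^{-\eta-4}$. For $T-n<t\le T$, put
\[
\phi_t=\min\Bigl\{1,\frac{\sqrt n}{\epsilon\,(T-t+1)}\Bigr\},\qquad w_t=\frac{\kappa q_t}{\lambda_T(n)}\le q_t .
\]
Then $r:=\sum_tw_t\phi_t=\kappa/\sqrt n$. Since $\phi_t\ge n^{-1/2}$, we also have $\sum_tw_t\le\kappa\le1/16$.

Divide $J$ into $N$ equal cells, all with level $\bar\epsilon=\epsilon_{T-n+1}\le\min\{2^\eta\epsilon,1/4\}$. Draw a uniform sign $\tau$. Given $\tau$, draw the pairs $(s_i,\ell_i)$ independently, with $s_i$ a uniform sign and
\[
\P(\ell_i=t\mid s_i,\tau)=w_t(1+\tau\phi_ts_i),\qquad T-n<t\le T .
\]
The remaining mass is placed at $\ell_i=\infty$. The marginal law of $\ell_i$ does not depend on $\tau$.

\paragraph{The value reveals $\tau$.} Let $V_0$ be the contribution to $V(\pi_T)$ from outside $J$. For a fixed outside configuration, it is a function of $X_1,\dots,X_T$. We have
\[
V(\pi_T)=V_0+\frac{|J|}{4N}\sum_is_i-\frac{|J|}{2N}\Bigl(\frac12-\bar\epsilon\Bigr)\sum_{i\text{ switched}}s_i .
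\]
The switched cells differ from $\{i:\ell_i<\infty\}$ in at most $T$ cells, and $\E[s_i\I(\ell_i<\infty)\mid\tau]=\tau r$. Put $\Delta=|J|(1/2-\bar\epsilon)r/2\ge|J|r/8$. Let $N\to\infty$ with $T$ fixed. Each of the following events has probability tending to one, uniformly in the outside configuration:
\begin{enumerate}
\item[(E1)] the configuration on $J$ is admissible;
\item[(E2)] $|V(\pi_T)-V_0+\tau\Delta|<\Delta/2$;
\item[(E3)] no cell of $J$ contains two of $X_1,\dots,X_T$.
\end{enumerate}
The first two claims follow from the law of large numbers, and the third from a union bound.

\paragraph{The observations hide $\tau$.} The contexts are independent of $\tau$. Condition on them, and suppose that (E3) holds. If $X_j$ lies in cell $i$ of $J$, let $\tilde\ell_j=\ell_i$ when $\ell_i<j$, and $\tilde\ell_j=\infty$ otherwise. The policies on that cell are determined by $\tilde\ell_j$. Hence the input of the estimator is a function of three groups of variables:
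\begin{itemize}
\item the arms and rewards of rounds with $X_j\notin J$;
\item the times $\ell_i$ of the unvisited cells of $J$;
\item the triples $(\tilde\ell_j,A_j,R_j)$ of rounds with $X_j\in J$.
\end{itemize}
Given $\tau$, the groups are independent, and so are the individual triples. The sign $\tau$ affects only the conditional law of $R_j$ given $(\tilde\ell_j,A_j)$, and only when $A_j=1$. There are two cases.

For $t<j$, the event $\{\tilde\ell_j=t,A_j=1\}$ has probability $w_t\bar\epsilon$. On it, $R_j$ has mean $\tau\phi_t/2$. On the event $\{\tilde\ell_j=\infty,A_j=1\}$, the mean of $R_j$ is
\[
-\frac{\tau\sum_{t<j}w_t\phi_t}{2(1-\sum_{t<j}w_t)} .
\]
This has absolute value at most $r$, and is nonzero for at most $n$ values of $j$.

For $0\le y\le1/2$, the Kullback--Leibler divergence between random signs with means $y$ and $-y$ is
\begin{equation}\label{eq:KL}
y\log\frac{1+y}{1-y}\le4y^2 .
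\end{equation}
By the chain rule, the divergence between the observations under $\tau=1$ and $\tau=-1$ is at most
\[
\sum_t(T-t)\,w_t\bar\epsilon\,\phi_t^2+4nr^2\le2^\eta\sqrt n\,r+4nr^2=2^\eta\kappa+4\kappa^2\le\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. So every guess of $\tau$ is wrong with conditional probability at least $3/8$.

\paragraph{Conclusion.} If (E2) holds and $|\widetilde V_T-V(\pi_T)|<\Delta/2$, then the sign of $V_0-\widetilde V_T$ equals $\tau$. Therefore $\P(|\widetilde V_T-V(\pi_T)|\ge\Delta/2)\ge3/8-o(1)$ as $N\to\infty$, uniformly in the estimator and the outside configuration. Let $\Pi$ be the law of the configuration on $J$ given (E1). For large $N$ the probability under $\Pi$ is at least $1/3$. Finally, $\Delta/2\ge2^{-\eta-8}|J|/\sqrt n$. \qed

\subsection{A Hardy-type inequality}

\begin{lemma}\label{lem:hardy}
The map $H$ on $\mathbb R^n$ in \eqref{eq:H} has norm at most $2$ on $\ell_1$ and at most $3$ on $\ell_2$. For every $\epsilon\ge0$,
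\[
\sum_m\psi_\epsilon((Hv)_m)\le36\sum_m\psi_\epsilon(v_m).
\]
\end{lemma}
\begin{proof}
Each column of $H$ has absolute sum at most $2$. This proves the $\ell_1$ bound and the case $\epsilon=0$. The diagonal part of $H$ has $\ell_2$ norm at most $1$. Up to sign, the transpose of the remaining part sends $y$ to the averages $(k-1)^{-1}\sum_{m<k}y_m$, $k\ge2$. Hardy's inequality \citep[Theorem 326]{hardy} states that
\[
\sum_k\Bigl(\frac1k\sum_{m\le k}|y_m|\Bigr)^2\le4\sum_my_m^2,
\]
so this part has norm at most $2$.

Now let $\epsilon>0$. By considering whether $|y|\ge|z|$, we see that $\psi_\epsilon(y+z)\le2|y|+4z^2/\epsilon$. Write $v=v'+v''$ with $v_m'=v_m\I(|v_m|>\epsilon)$. Then
\[
\sum_m\psi_\epsilon((Hv)_m)\le4\sum_m|v'_m|+\frac{36}\epsilon\sum_m(v''_m)^2\le36\sum_m\psi_\epsilon(v_m).\qedhere
\]
\end{proof}

\subsection{A stopping inequality}

The next lemma is a form of the standard domination argument of Lenglart.

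\begin{lemma}\label{lem:stop}
Let $S=\sum_j(Y_j'+Y_j'')$ be a finite sum of variables adapted to $(\mathcal F_j)$, and let $b_j\ge0$ be predictable. Suppose that, given $\mathcal F_{j-1}$, $|Y_j'|$ has mean at most $b_j$, and $Y_j''$ has mean zero and variance at most $b_j$. With $b=\sum_jb_j$ and $z>0$,
\[
\E|S|\le\E b+\sqrt{\E b},\qquad \E[|S|\,\I(b\le z)]\le z+\sqrt z .
\]
\end{lemma}
\begin{proof}
The first bound follows from the triangle inequality for $\sum Y_j'$ and orthogonality for $\sum Y_j''$. For the second, multiply $Y_j'$, $Y_j''$ and $b_j$ by the predictable indicator $\I(\sum_{i\le j}b_i\le z)$. This leaves $S$ unchanged on $\{b\le z\}$, and the new $b_j$ sum to at most $z$. Now apply the first bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Assumption~\ref{as:lin} implies Assumption~\ref{as:mom}, so it suffices to show that $\Lambda_{T,n}\to0$ almost surely. All bounds below hold almost surely. The letter $C$ denotes a finite random constant that does not depend on any time index. In every case, $\eta<1$.

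\subsection{Movement of the scores}

Let $\rho_{t,a}$ be the smallest eigenvalue of $\Sigma_{t,a}$. For $j\ge2$, consider the matrix
\[
\I(A_j=a)\,\frac{\epsilon_{j-1}}{\pi_{j-1}(X_j,a)}\,X_jX_j^\top .
\]
It is dominated by the $j$th increment of $\Sigma_{t,a}$. Its conditional mean is $\epsilon_{j-1}\E[XX^\top]$, and its entries have conditional variance at most $L^4\epsilon_{j-1}$. Since $\sum_j\epsilon_j/j^{2-2\eta}<\infty$, the martingale strong law gives
\begin{equation}\label{eq:rho}
\rho_{t,a}\ge t^{1-\eta}/C .
\end{equation}

Fix an arm and drop it from the notation. Put $Y_j=\I(A_j=a)X_j$ and $S_t=\sum_{j\le t}Y_j\varepsilon_j-\lambda_0\theta$, so that $\hat\theta_t-\theta=\Sigma_t^{-1}S_t$. Given the past and $Y_j$, the noise is $\mathcal N(0,\sigma_0^2)$. In this setting, Theorem~1 of \citet{abbasi} states that, with probability at least $1-\alpha$,
\[
\Bigl\|\sum_{j\le t}Y_j\varepsilon_j\Bigr\|^2_{\Sigma_t^{-1}}\le\sigma_0^2\log\frac{\det(\Sigma_t/\lambda_0)}{\alpha^2}\qquad\text{for all }t .
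\]
Hence $\|S_t\|_{\Sigma_t^{-1}}\le C\sqrt{\log(et)}$. Sub-Gaussian tail bounds, a union bound over $s$ and the Borel--Cantelli lemma also give $\|S_T-S_s\|\le C\sqrt{(T-s)\log T}$ for all $1\le s<T$.

Call $\xi$ \emph{typical} if $\|\xi\|_\infty\le\log T$. Atypical values have probability $O(T^{-2})$. For typical $\xi$ and $T/2\le t\le T$, the function
\begin{equation}\label{eq:err}
x\mapsto U_{t,a}(x,\xi)-x^\top\theta_a
\end{equation}
vanishes at the origin. By \eqref{eq:rho}, its Lipschitz constant is at most $CT^{-(1-\eta)/2}\log T\to0$. In particular, it tends to zero uniformly on $\mathcal X$.

Now let $T/2\le s<T$ and $m=T-s$. The matrix $D=\Sigma_s^{-1/2}(\Sigma_T-\Sigma_s)\Sigma_s^{-1/2}$ is positive semidefinite, with $\operatorname{tr}D\le mL^2/\rho_s$. We have
\begin{align*}
\hat\theta_T-\hat\theta_s&=\Sigma_T^{-1}(S_T-S_s)-(\Sigma_s^{-1}-\Sigma_T^{-1})S_s,\\
\Sigma_s^{-1}-\Sigma_T^{-1}&=\Sigma_s^{-1/2}\{I-(I+D)^{-1}\}\Sigma_s^{-1/2}.
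\end{align*}
The matrix in braces has norm at most $\min\{1,\operatorname{tr}D\}\le\sqrt{\operatorname{tr}D}$. Therefore, for $x\in\mathcal X$,
\begin{equation}\label{eq:move}
\|\hat\theta_T-\hat\theta_s\|_{\Sigma_s}^2\le\frac{Cm\log T}{\rho_s},\qquad
0\le\|x\|_{\Sigma_s^{-1}}-\|x\|_{\Sigma_T^{-1}}\le\|x\|_{\Sigma_s^{-1}-\Sigma_T^{-1}}\le\frac{L^2\sqrt m}{\rho_s}.
\end{equation}
Since $\rho_s\le CT$, we also have $|\beta_T-\beta_s|\,\|x\|_{\Sigma_s^{-1}}\le Cm/(T\sqrt{\rho_s})\le C\sqrt m/\rho_s$. Thus, for typical $\xi$,
\begin{equation}\label{eq:score}
\sup_{x\in\mathcal X}|U_{T,a}(x,\xi)-U_{s,a}(x,\xi)|\le\frac{C\sqrt m\,\log T}{\rho_{s,a}} .
\end{equation}

\subsection{The exploration schedule and case (a)}

We have
\begin{equation}\label{eq:split}
\pi_T-\pi_s=(1-K\epsilon_T)(p_T-p_s)+(\epsilon_s-\epsilon_T)(Kp_s-1).
\end{equation}
Since $\psi_\epsilon(y+z)\le4\psi_\epsilon(y)+4\psi_\epsilon(z)$, it follows that $\Lambda_{T,T-1}\le C(\Lambda'+\Lambda'')$, where
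\[
\Lambda'=\sum_{m<T}\min\Bigl\{\frac{\sqrt T}m,\frac T{\epsilon m^2}\Bigr\}\|p_T-p_{T-m}\|_1,\qquad
\Lambda''=\frac T\epsilon\sum_{m<T}\frac{(\epsilon_{T-m}-\epsilon)^2}{m^2}.
\]
If $\eta=0$, then $\Lambda''=0$. If $0<\eta<1$, splitting at $m=T/2$ gives
\[
\Lambda''\le C\epsilon+\frac C{T\epsilon}\sum_{s\le T}\epsilon_s^2\to0 .
\]
It remains to bound $\Lambda'$.

Under separation, let $p^*$ be the optimal policy. For large $T$ and typical $\xi$, the bound on \eqref{eq:err} shows that the best arm has the highest score throughout $\mathcal X$. Hence $\|p_T-p^*\|_1\le CT^{-2}$ for all $T$. This gives $\Lambda'\le CT^{-1/2}$ and proves case (a).

\subsection{Cases (b) and (c)}

Put $\zeta=0$ in case (b) and $\zeta=\eta$ in case (c). In both cases, $\eta+2\zeta<1/2$. We claim that
\begin{equation}\label{eq:rho2}
\rho_{t,a}\ge t^{1-\zeta}/C\qquad\text{whenever }g_a\ge0 .
\end{equation}
In case (c) this is \eqref{eq:rho}. In case (b), such an arm has $g_a>0$. The set $\mathcal X_a\subseteq\mathcal X$ where it beats all others by more than $g_a/2$ then has positive probability. Hyperplanes through the origin are $F$-null, so $\E[XX^\top\I(X\in\mathcal X_a)]$ is positive definite. By the bound on \eqref{eq:err}, $\pi_t(x,a)\ge(1-Kc)/2$ on $\mathcal X_a$ for large $t$. The martingale strong law gives $\Sigma_{t,a}=\sum_{j\le t}\int\pi_{j-1}(x,a)xx^\top dF+o(t)$, and \eqref{eq:rho2} follows.

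Fix a typical $\xi$, and let $T/2\le s<T$ with $T$ large. Arms with $g_a<0$ maximize the score nowhere on $\mathcal X$. Suppose that the first maximizer at $x$ is $a$ at time $s$ and $b\ne a$ at time $T$. By \eqref{eq:score} and \eqref{eq:rho2},
\begin{equation}\label{eq:band}
|U_{T,b}(x,\xi)-U_{T,a}(x,\xi)|\le C\sqrt m\,T^{\zeta-1}\log T .
\end{equation}
The right side tends to zero uniformly in $m$. If $\theta_a$ and $\theta_b$ differ only in the intercept, no $x\in\mathcal X$ satisfies \eqref{eq:band} for large $T$.

Otherwise they differ in some other coordinate. The Lipschitz constants of \eqref{eq:err} tend to zero, so $U_{T,b}-U_{T,a}$ is monotone in that coordinate, with slope bounded away from zero. The density of $Z$ is bounded and has bounded support. By Fubini's theorem, the $F$-measure of the set \eqref{eq:band} is at most a constant times its right side. Summing over pairs of arms and integrating over $\xi$, we obtain
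\[
\|p_T-p_{T-m}\|_1\le C\sqrt m\,T^{\zeta-1}\log T,\qquad m\le T/2 .
\]
After enlarging $C$, this holds for all $T\ge2$. For $s<T/2$, applying it along $s,2s,4s,\dots,T$ gives $\|p_T-p_s\|_1\le Cs^{\zeta-1/2}\log T$. With $m_0=\sqrt T/\epsilon$,
\begin{align*}
\Lambda'&\le CT^{\zeta-1/2}\log T\sum_{m\ge1}\frac{\min\{1,m_0/m\}}{\sqrt m}+CT^{\eta-1}\log T\sum_{s\le T}s^{\zeta-1/2}\\
&\le C\bigl(T^{\zeta+\eta/2-1/4}+T^{\zeta+\eta-1/2}\bigr)\log T\to0 .
\end{align*}

\subsection{Thompson Sampling with arbitrary parameters}

Here $p_t(x,a)$ is the probability that $a$ is the first maximizer of $x^\top\tilde\theta_a$, where $\tilde\theta$ has law $\mathcal P_t=\bigotimes_a\mathcal N(\hat\theta_{t,a},\omega^2\Sigma_{t,a}^{-1})$. Let $T/2\le s<T$, and write $D_a$ for the matrix $D$ of arm $a$. Pinsker's inequality, the formula for the Gaussian divergence and $\Sigma_{s,a}\preceq\Sigma_{T,a}$ give
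\[
\sup_{x,a}|p_T(x,a)-p_s(x,a)|^2\le\tfrac12\mathrm{KL}(\mathcal P_T\|\mathcal P_s)
\le\tfrac14\sum_a\Bigl\{\log\det(I+D_a)+\omega^{-2}\|\hat\theta_{T,a}-\hat\theta_{s,a}\|_{\Sigma_{s,a}}^2\Bigr\}.
\]
We have $\log\det(I+D_a)\le\operatorname{tr}D_a$. By \eqref{eq:rho} and \eqref{eq:move}, the right side is therefore at most $CmT^{\eta-1}\log T$. By \eqref{eq:split}, $\|u_m\|_2^2$ obeys the same bound. For $n=o(T^{1-2\eta}/\log^2T)$, we conclude that
\[
\Lambda_{T,n}\le\frac n\epsilon\sum_{m=1}^n\frac{\|u_m\|_2^2}{m^2}\le CnT^{2\eta-1}\log^2T\to0 .
\]
This completes the proof. \qed

\end{document}
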